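# Two Timeouts Are Better Than One: Near-Optimal Time Complexity for Smooth Heterogeneous Losses under Random Compute Times

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonconvex optimization with $n$ workers that hold different $L$-smooth losses and compute bounded-variance stochastic gradients. Compute times are independent and follow arbitrary known laws, computations can be aborted, and communication is free. We determine the dimension-free minimax time complexity up to logarithmic factors, for every collection of laws. The lower bound covers all randomized methods. The matching method, Demogorgon SGD, gives each worker two timeouts after a warm-up and switches between them at random. The second timeout is necessary. When the iteration budget $L\Delta/\varepsilon$ is at least a constant times $n$, the best method with one fixed timeout per worker loses a worst-case factor of $\tilde\Theta(n^{1/5})$, or $\tilde\Theta(n^{1/6})$ with exact gradients. The one-timeout class contains MindFlayer SGD and Vecna SGD.

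## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$

where only worker $i$ can compute stochastic gradients of $f_i$. Each $f_i$ is $L$-smooth and bounded below, the gradient variance is at most $\sigma^2$, and $f(x^0)-f^{\inf}\le\Delta$ (Assumptions 5.1–5.3). We ask how many seconds it takes to find an $\varepsilon$-stationary point, meaning $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon$. Throughout,

$$K:=L\Delta/\varepsilon\ge2,\qquad S:=\sigma^2/\varepsilon,\qquad \Lambda:=\log_2(2n).$$

The letters $c,C$ denote positive universal constants whose values may change.

### 1.1 Malenia SGD

Suppose that worker $i$ always needs $\tau_i$ seconds per gradient. Malenia SGD (Tyurin and Richtárik, 2023) hears from every worker before each step. It takes $O\big(K(\max_i\tau_i+Sn^{-2}\sum_i\tau_i)\big)$ seconds, which is optimal among zero-respecting methods when only the average $f$ is assumed smooth.

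### 1.2 MindFlayer SGD

Maranjyan, Shaikh Omar and Richtárik (2025) consider random compute times with distribution functions $F_i$. Their MindFlayer SGD, designed for identical losses, aborts a computation when it reaches a fixed timeout $s$. Their rule chooses $s$ to attain

$$\mu_i:=\inf_{s>0}\ s/F_i(s).\tag{2}$$

This agrees with the classical fact that one fixed timeout is optimal for restarting a Las Vegas algorithm with a known runtime law (Luby et al., 1993).

### 1.3 Vecna SGD

The same authors propose Vecna SGD for problem (1). With timeouts $s_i$ and $p_i=F_i(s_i)$, their Theorem C.2 gives the time bound

$$O\Big(K\Big[\max_i s_i+\frac S{n^2}\sum_i\frac{s_i}{p_i}+\frac{L(\Delta+\Delta^{\inf})}{n\varepsilon}\max_i\frac{(1-p_i)s_i}{p_i}\Big]\Big).\tag{3}$$

Here $\Delta^{\inf}:=\frac1n\sum_i(f^{\inf}-f_i^{\inf})$, in the normalization that their proof yields. They give no lower bound. We determine how far (3) can be improved, and whether one timeout per worker remains the right design.

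## 2 Problem Setup and Contributions

A *job* evaluates one stochastic gradient at one point with a fresh sample. On worker $i$ it lasts $\tau_i+\eta_i$ seconds, where $\tau_i>0$ is fixed and $\eta_i\in[0,\infty]$ is random and finite with positive probability. Let $F_i$ be the distribution function of this duration. Durations are independent of each other and of the samples.

A *method* may be randomized and knows the laws and all parameters. At any moment it may start a job on an idle worker or abort a running job, with finitely many actions in bounded time. An aborted job returns nothing. Communication and server work are free. A method must work in every dimension and answer by a deterministic deadline.

A *one-timeout method* fixes numbers $s_i\in(0,\infty]$ and aborts a job of worker $i$ exactly when it is unfinished at age $s_i$. Its query points, idle times and use of the gradients are unrestricted.

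**Definition 2.1.** Fix a *pace* $u>0$. A *choice* for worker $i$ consists of numbers $1\le\alpha_i\le\beta_i$ and timeouts $s_i\le\alpha_iu$ and $s_i'\le\beta_iu$. Put

$$\nu_i=\alpha_iu\,\frac{F_i(s_i)}{s_i},\qquad \nu_i'=\beta_iu\,\frac{F_i(s_i')}{s_i'},\qquad v_i=\frac{S+\beta_i^2}{\nu_i\min\{1,\nu_i'\}}.$$

The choices form a *plan* if $\sum_i\alpha_i\le2n$ and $\sum_iv_i\le n^2$. Let $u^*$ be the infimum of the paces that admit a plan, and let

$$T_0:=\max_i\mu_i+\frac S{n^2}\sum_i\mu_i.$$

Informally, $u$ is the time per step, $\alpha_i$ is the staleness tolerated from worker $i$, and $v_i$ is the variance it contributes. Under Assumptions 5.1–5.3 we prove the following.

- In Section 5, we give a method that takes $O(T_0\log(2nK)+\Lambda^{3/2}Ku^*)$ seconds.
- In Section 6, we show that every method needs $\Omega(T_0+Ku^*/\Lambda^4)$ seconds. Thus the minimax time is $\tilde\Theta(T_0+Ku^*)$ for all laws $F_1,\dots,F_n$.
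- In Section 7, we show that for $K\ge Cn$ the worst-case price of one timeout is $\tilde\Theta(n^{1/5})$, and $\tilde\Theta(n^{1/6})$ when $\sigma=0$.

## 3 Related Work

Tyurin (2025) extends the optimality of Malenia SGD to time-varying speeds. There only $f$ is smooth, and aborting a job does not redraw its duration. Begunov and Tyurin (2026) prove a lower bound for random times, assuming identical losses, sub-exponential laws and zero-respecting methods that never abort. Tyurin (2026) gives lower bounds for heterogeneous convex problems with nonrandom times.

DASHA-PP (Tyurin and Richtárik, 2023b) allows random participation, but a participating worker evaluates gradients at two iterates together. In our model each evaluation can fail separately. Peng et al. (2026) prove the $\sqrt n$ lower bound for individually smooth finite sums, counting oracle calls. We know of no published lower bound for (1) with arbitrary laws and restarts.

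Our method borrows normalized steps from Fang et al. (2018) and nested gradient differences from Zhou et al. (2018). It also uses inverse-probability weighting with a control variate, as in SAGA (Defazio et al., 2014). The lower bound builds on the hidden chains and soft projections of Carmon et al. (2020) and Arjevani et al. (2023), and on Gaussian conditioning (Bolthausen, 2014). Lemma C.1 adapts the argument of Luby et al. (1993).

## 4 Motivation and Two-Point Case

Let $S=n^{2/5}$, and let every job last

$$\tau:=\tfrac12n^{-3/5}\ \text{ with probability }1/n,\qquad 1\ \text{ otherwise}.\tag{4}$$

This law is bounded and negatively skewed. For large $n$, rule (2) never aborts, because aborting lowers throughput. A step then takes one second.

The following heuristic, made rigorous in Theorem 7.1, shows why aborting helps anyway. Suppose that we take a step of length $\sqrt\varepsilon/L$ every $u=n^{-1/5}$ seconds.

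- **Timeout $\tau$ gives fresh gradients.** About $n^{2/5}$ workers finish during each step. Their gradients alone say little, since $\nabla f_i$ may be far from $\nabla f$.
- **Timeout $1$ gives reference gradients.** Every worker can hold a gradient that is about $n^{1/5}$ steps old.

The difference between a fresh gradient and the same worker's reference has second moment $O(n^{2/5}\varepsilon)$. Averaging $n^{2/5}$ differences gives error $O(\varepsilon)$. In Definition 2.1, this is the plan $\alpha_i=1$, $\beta_i=n^{1/5}$, $s_i=\tau$, $s_i'=1$, for which $v_i=n$.

Two obstacles remain. A worker cannot run both kinds of job at once, and reusing a reference correlates it with later iterates. We address the first by choosing each worker's mode with a coin that the update rule does not read. We address the second by leaving a reference unused until a fresh gradient arrives to pair with it.

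## 5 Demogorgon SGD

The name refers to the two-headed creature of *Dungeons & Dragons*. The method takes a plan with pace $u$, rounded as in Lemma A.1(b) so that $\alpha_i,\beta_i$ are powers of two. We drop the index $i$ when discussing one worker.

A *batch* is a fixed number of jobs at one point. It *succeeds* if some job completes, and its *report* is the mean of the completed gradients.

- A *short batch* has $\lfloor\alpha u/s\rfloor$ jobs with timeout $s$. Let $q$ be its success probability.
- A *long batch* has $\lfloor\beta u/s'\rfloor$ jobs with timeout $s'$. Let $q_l$ be the success probability of $2^l$ pooled long batches.

Let $m\ge1$ be the least integer with $2^m\nu'\ge1$. An iteration lasts $(2\max_im_i+2)u$ seconds. Each worker divides time into *periods* of $\beta$ iterations, and periods into *windows* of $\alpha$ iterations.

**Algorithm 1 (Demogorgon SGD).**

1. **Warm-up.** Each worker runs one batch at $x^0$ for $CT_0\log(2nK)$ seconds, with a timeout $t$ such that $t/F_i(t)\le2\mu_i$. If any batch fails, return $x^0$. Otherwise let $\bar G$ be the worker's report. Set its estimate $y=\bar G$ and its registers $(z_l,y_l)=(x^0,\bar G)$ for $0\le l\le m$.

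2. **Modes.** An independent fair coin declares each period of each worker *short* or *long*.

3. **Long periods.** At each level $l\le m$, tasks run one after another, each lasting $2^l$ long periods. A task reads the current iterate $z$ when its first period begins.
   - If $l<m$, it also reads $(z',y')=(z_{l+1},y_{l+1})$. In each of its periods it runs one long batch at $z$ and one at $z'$. Let $I,I'$ and $G,G'$ be the pooled success indicators and reports. On ending, it writes
   $$(z_l,y_l)=\big(z,\ y'+II'q_l^{-2}(G-G')\big).$$
   - If $l=m$, it runs long batches at $z$ only. If the pooled batch succeeds, it writes $(z_m,y_m)=(z,G)$ on ending.
   - A level-0 task runs one extra long batch at $z$. This *sealed* batch, with indicator $I^\sharp$ and report $G^\sharp$, is stored with $z_0$.

4. **Windows.** In a short period, each window runs one short batch at its first iterate $z$, with indicator $J$ and report $G$. In a long period, set $J=0$. At the end of every window, before any register is overwritten, set
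$$y=y_0+\frac J{\hat q}(G-\tilde G),\qquad \tilde G=G^\circ+\frac{I^\sharp}{q_0}(G^\sharp-G^\circ).\tag{5}$$
Here $G^\circ$ is the first short report since $z_0$ was written. Until the first long period has ended, use $\tilde G=\bar G$.

   If an earlier window of the period succeeded, $\hat q=q$. Otherwise $\hat q=q(1-q)^a/(1+(1-q)^a)$, where $a$ counts the earlier windows. Thus $\hat q$ is the probability that $J=1$ given the period's earlier indicators.

5. **Steps.** At the end of iteration $k$, let $g^k$ be the average of the workers' estimates $y$. Set $x^{k+1}=x^k-\gamma g^k/\|g^k\|$, with no move if $g^k=0$.

6. **Output.** After $\bar K$ iterations, return a uniformly random iterate among the half with the smallest $\|g^k\|$.

A long period contains $2m+2$ long batches, so the schedule fits.

### 5.1 Theoretical Analysis

We use the assumptions of Vecna SGD.

**Assumption 5.1.** Each $f_i$ has an $L$-Lipschitz gradient.

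**Assumption 5.2.** Each $f_i$ is bounded below, and $f(x^0)-f^{\inf}\le\Delta$.

**Assumption 5.3.** Stochastic gradients of each $f_i$ are unbiased, with variance at most $\sigma^2$.

#### 5.1.1 Convergence Theory

**Theorem 5.4** (Proof in Appendix B.1). *Let Assumptions 5.1–5.3 hold. With $\gamma=\sqrt{\varepsilon/\Lambda}/L$ and $\bar K=2\lceil K\sqrt\Lambda\rceil$, Algorithm 1 satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le C\varepsilon$.*

#### 5.1.2 Time Complexity

**Theorem 5.5** (Proof in Appendix B.2). *Let Assumptions 5.1–5.3 hold, and take any plan with pace $u$. Demogorgon SGD finds an $\varepsilon$-stationary point in*

$$O\big(T_0\log(2nK)+\Lambda^{3/2}Ku\big)$$

*seconds. If $K\ge n$, it can use only the timeouts $s_i,s_i'$, including in the warm-up, and takes $O(\Lambda^{3/2}Ku)$ seconds.*

The bound has no dependence on $\Delta^{\inf}$ and no $K^2$ term. For example, let $\sigma=0$ and $K\ge n$, and let jobs last $\tau$ with probability $p\le1/2$ and otherwise hang forever. The expression in (3) is then at least of order $K^2\tau/(np)$. Taking $\alpha_i=\beta_i=1$ gives $u^*\le\tau\max\{1,1/(p\sqrt n)\}$.

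## 6 Lower Bound

**Theorem 6.1** (Proof in Appendix C). *For any laws $F_1,\dots,F_n$, every method that finds an $\varepsilon$-stationary point on all problems satisfying Assumptions 5.1–5.3 needs*

$$\Omega\big(T_0+Ku^*/\Lambda^4\big)$$

*seconds. If $K\ge Cn$, the bound $\Omega(Ku^*/\Lambda^4)$ holds even on problems with $\Delta^{\inf}\le\Delta$.*

The hard function is a chain whose links are opened by secret keys. Workers are paired, and the two members of a pair add opposite smooth masks to their losses. A fresh gradient reveals much of the current key only if the same pair has evaluated its mask nearby. The product $\nu_i\min\{1,\nu_i'\}$ controls how often any abort policy can arrange this coincidence.

## 7 Comparing to One-Timeout Methods

**Theorem 7.1** (Proof in Appendix D). *Consider problems satisfying Assumptions 5.1–5.3, with $n\ge2$ and $K\ge Cn$.*

*(a) For all laws, some one-timeout method takes $O(n^{1/5}\Lambda^{3/2}Ku^*)$ seconds.*

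*(b) For the law (4) and $S=n^{2/5}$, we have $u^*\le n^{-1/5}$, while every one-timeout method needs $\Omega(K/\Lambda^2)$ seconds.*

*For $\sigma=0$, both statements hold with $1/6$ in place of $1/5$, taking $\tau=n^{-1/2}$ in (4).*

Hence no choice of thresholds, stepsizes or gradient estimator makes Vecna SGD near-optimal for all laws. Its abort rule has to change.

## 8 Conclusion and Future Work

With individually smooth losses and known compute-time laws, Definition 2.1 gives the minimax time up to logarithms. Freshness and coverage of the workers can require different timeouts, and two suffice after the warm-up.

We have not optimized the logarithms, and the hard instances have very large dimension. Learning the two timeouts online and charging for communication remain open.

## A Facts about Plans

Write $r=F(s)/s$ and $r'=F(s')/s'$. We always assume $r'\ge r$, since otherwise we can replace $s'$ by $s$. In particular, $\nu\le\nu'$.

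**Lemma A.1.** *(a) Let $B\ge1$. If choices at pace $u$ satisfy $\sum\alpha_i\le Bn$ and $\sum v_i\le Bn^2$, then some plan with the same timeouts has pace $B^2u$.*

*(b) Any plan can be rounded, at the same pace and without new timeouts, so that $\alpha_i,\beta_i$ are powers of two and*

$$\sum\alpha_i\le4n,\qquad\sum v_i\le16n^2,\qquad(\beta_i/\alpha_i-1)\nu_i\le\tfrac12.\tag{6}$$

*Proof.* (a) Replace $(u,\alpha,\beta)$ by $(Bu,\max\{1,\alpha/B\},\max\{1,\beta/B\})$. Then $\sum\alpha_i\le2n$, and no $v_i$ increases. Multiplying the pace by $B$ again divides every $v_i$ by at least $B$.

(b) Round $\alpha,\beta$ up to powers of two, which multiplies $v$ by at most 4. If the last inequality of (6) fails, set $s'=s$ and halve $\beta$ until it holds. Then $\nu'=\nu\beta/\alpha>1/4$, so $v$ grows by at most another factor of 4. ∎

## B Proofs for Demogorgon SGD

Consider a batch whose number of completions $X$ has mean in $[\bar\nu/2,\bar\nu]$. Since $X$ is binomial,

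$$\mathbb E\frac{1_{X\ge1}}X\le2\,\mathbb E\frac{1_{X\ge1}}{X+1}\le\frac{2\,\mathbb P(X\ge1)}{\mathbb EX}.$$

Given success, the report is therefore unbiased with variance at most $\sigma^2_{\bar\nu}:=4\sigma^2\min\{1,1/\bar\nu\}$. The success probability lies in $[\min\{1,\bar\nu\}/4,\ \bar\nu]$.

It follows that the warm-up fails with probability at most $1/K$. Since $\|\nabla f(x^0)\|^2\le2K\varepsilon$, failure contributes at most $2\varepsilon$. From now on we condition on its success. Then $\bar G$ has variance at most $C\sigma^2\mu_i/T_0$.

By (6), we have $\hat q\ge q/3$ and $\nu'\ge1/(4n)$. In particular, $m\le C\Lambda$.

**Lemma B.1.** *For every $k$, the error $e^k=g^k-\nabla f(x^k)$ satisfies $\mathbb E\|e^k\|^2\le C\varepsilon$.*

*Proof.* Put $\delta=L\gamma$, so that one step changes each local gradient by at most $\delta$.

**Step 1 (Decomposition).** For worker $i$, take the last completed window, with point $z$, and the register $(z_0,y_0)$ that it used. By (5), $y-\nabla f_i(z)=E_i^1+E_i^2-E_i^3$, where

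$$\begin{aligned}E_i^1&=y_0-\nabla f_i(z_0),\\ E_i^2&=\tfrac J{\hat q}\big(G-\nabla f_i(z_0)\big)-\big(\nabla f_i(z)-\nabla f_i(z_0)\big),\\ E_i^3&=\tfrac J{\hat q}\big(\tilde G-\nabla f_i(z_0)\big).\end{aligned}$$

Before the first window ends, take $z=x^0$ and $E_i^2=E_i^3=0$. The point $z$ is at most $2\alpha_i$ steps old, so staleness adds at most $8\delta$ to $\|e^k\|$.

Unrolling $y_0$ gives a list of tasks, at most one per level. The list ends with a successful level-$m$ task or with the warm-up.

The points of its level-$l$ task, for $l<m$, were read at most $C2^l(1+\Gamma)$ long periods before the window. Here $\Gamma$ counts consecutive failed level-$m$ tasks. Given the modes, $\Gamma$ has a geometric tail with a universal parameter. The modes are fair coins, so the age $D_l$ of these points, in iterations, satisfies

$$\mathbb ED_l^2\le C4^l\beta^2.$$

The bound for $D_0$ also holds when $z_0$ is still $x^0$.

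**Step 2 (Long tasks).** Condition on all modes and all level-$m$ success indicators, which fixes the lists. Then $E_i^1$ is the sum of the noise in the last report of the list and of task errors

$$II'q_l^{-2}(G-G')-\big(\nabla f_i(z)-\nabla f_i(z')\big).$$

Take two such terms, from the same worker or different workers, and consider the task that ends last. Its randomness affects no iterate broadcast before it ends. It therefore affects neither its own points nor the other term. Its own term has mean zero, so the two are orthogonal.

The level-$l$ error has second moment at most $q_l^{-2}(\delta^2\mathbb ED_l^2+2\sigma_{\nu'}^2)$. For $l<m$ we have $q_l\ge2^l\min\{1,\nu'\}/4$. Summing over the levels and using $\nu\le\nu'$ gives $\mathbb E\|E_i^1\|^2\le CW_i$, where

$$W_i:=\frac{m\delta^2\beta^2+\sigma_\nu^2}{\min\{1,\nu\}\min\{1,\nu'\}}+\frac{\sigma^2\mu_i}{T_0}.$$

**Step 3 (Short batches).** Of two workers, let $i$ be the one whose window ends last. Condition on all randomness of the other workers, on the earlier periods of worker $i$, and on the indicators and reports of its earlier windows in this period.

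This fixes every iterate broadcast before the window ends, because results of a long period are not used during that period. It also fixes the other worker's term. Under this conditioning, $J=1$ has probability exactly $\hat q$, so $E_i^2$ has mean zero. The terms $E_i^2$ are thus orthogonal, and

$$\mathbb E\|E_i^2\|^2\le\tfrac3q\big(\delta^2\mathbb ED_0^2+\sigma_\nu^2\big)\le CW_i.$$

**Step 4 (Sealed batches).** Condition on all modes, all level-$m$ indicators and all indicators $J$. This fixes the factors $J/\hat q$ and the time when each sealed batch is first used. We have

$$\tilde G-\nabla f_i(z_0)=\Big(1-\frac{I^\sharp}{q_0}\Big)\big(G^\circ-\nabla f_i(z_0)\big)+\frac{I^\sharp}{q_0}\big(G^\sharp-\nabla f_i(z_0)\big).$$

This vector is determined at the time of first use. Neither $z_0$ nor $G^\circ$ depends on the sealed batch, so the vector has mean zero over that batch. Of two workers' sealed batches, the one first used later does not affect the other worker's vector. Hence the terms $E_i^3$ are orthogonal, and

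$$\mathbb E\|E_i^3\|^2\le\frac9{qq_0}\big(\delta^2\mathbb ED_0^2+\sigma_\nu^2+\sigma_{\nu'}^2\big)\le CW_i.$$

If $\tilde G=\bar G$, treat it as first used at time 0. The second moment is then at most $C\sigma^2\mu_i/(qT_0)\le C\sigma^2(1/\nu+\mu_i/T_0)\le CW_i$.

**Step 5 (Summation).** We have $m\delta^2\le C\varepsilon$, and (6) forces $\beta=\alpha$ when $\nu>1$. Therefore

$$W_i\le C\varepsilon(v_i+\alpha_i^2)+\sigma^2\mu_i/T_0.$$

By (6) and the definition of $T_0$, we get $n^{-2}\sum_iW_i\le C\varepsilon$. Each of the three families is orthogonal across workers, and the lemma follows. ∎

### B.1 Proof of Theorem 5.4

Smoothness gives $f(x^{k+1})\le f(x^k)-\gamma\|g^k\|+\gamma\|e^k\|+L\gamma^2/2$. On every sample path,

$$\frac1{\bar K}\sum_k\|g^k\|\le\sqrt\varepsilon+\frac1{\bar K}\sum_k\|e^k\|.$$

For each index in the selected half, $\|g^k\|$ is at most twice the left side. Hence

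$$\mathbb E\|\nabla f(\hat x)\|^2\le C\varepsilon+\frac C{\bar K}\sum_k\mathbb E\|e^k\|^2,$$

and Lemma B.1 finishes the proof. ∎

### B.2 Proof of Theorem 5.5

A plan for $S$ with pace $u$ is a plan for $CS$ with pace $Cu$. Apply Theorem 5.4 with $\varepsilon/C$. There are $O(K\sqrt\Lambda)$ iterations of $O(\Lambda u)$ seconds each.

If the warm-up uses $s_i'$, the same proof applies with $1/r_i'$ in place of $\mu_i$. We have $v_i\ge(ur_i')^{-2}$ and $v_i\ge S/(\alpha_iur_i')$, so by (6) the resulting $T_0$ is $O(nu)$. Finally, $n\log(2nK)\le CK\Lambda$ when $K\ge n$. ∎

## C Proofs for the Lower Bound

We take $x^0=0$. Simultaneous completions are delivered one at a time, in worker order.

### C.1 Two Auxiliary Lemmas

A job is *inside* an interval if it starts and completes there. Functions $N_i$ *dominate* a method if the following holds for every interval of length $T$, whatever the oracle answers. At time 0 and at each delivery, the conditional expected number of worker $i$'s jobs inside the interval that remain to be delivered is at most $3N_i(T)$.

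**Lemma C.1.** *The functions $N_i(T)=T\sup_{s\le T}F_i(s)/s$ dominate every method.*

*Proof.* A job already running has been conditioned only on surviving so far. It contributes at most $F_i(T)\le N_i(T)$.

For a later job that starts in the interval, condition on all randomness except its duration. This determines the age $s\le T$ at which it would be aborted or the interval would end. With $r=N_i(T)/T$, its expected running time within the interval is

$$\int_0^s(1-F_i(t))\,dt\ \ge\ \tfrac12\min\{s,1/r\}\ \ge\ F_i(s)/(2r).$$

These running times sum to at most $T$, so later jobs contribute at most $2rT$. The case $r=0$ is trivial. ∎

**Lemma C.2.** *Let $Z\in\mathbb R^{d\times M'}$ have independent $\mathcal N(0,1/d)$ entries. An adaptive procedure makes at most $Q$ left queries $w\mapsto Z^\top w$ and right queries $\zeta\mapsto Z\zeta$. Let $\mathcal W$ and $\mathcal V$ be the current spans of its left and right queries. With probability at least $1-QM'/(d\delta^2)$, we have $\|P_{\mathcal W}ZP_{\mathcal V^\perp}\|\le\delta$ at all times.*

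*Proof.* In suitable orthonormal bases, each query reveals at most one more row or column of the block $P_{\mathcal W^\perp}ZP_{\mathcal V^\perp}$. By induction, the remaining block is conditionally Gaussian with independent entries.

A right query cannot increase $\|P_{\mathcal W}ZP_{\mathcal V^\perp}\|_F^2$. A left query increases it by at most $M'/d$ in expectation. Apply Markov's inequality to the sum of the increases. ∎

### C.2 The Core Bound

**Proposition C.3.** *Consider problem (1) with $m$ workers and $K\ge C\log^2(2m)$. Suppose that a method is dominated by functions $N_i$ such that, for some $h>0$,*

$$N_i(h)\min\{1,N_i(jh)\}\le\frac{S+j^2}m\qquad\text{for all }i\text{ and all }j\ge1.\tag{7}$$

*Then it needs $\Omega(Kh/\log^2(2m))$ seconds, even on problems with $f^{\inf}-f_i^{\inf}\le Cm\varepsilon/L$ for all $i$.*

*Proof.* **Step 1 (A chain with keys).** Fix a smooth nondecreasing $\chi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Put

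$$\omega(w)=\sqrt{1+\|w\|^2},\qquad\rho(w)=w/\omega(w),\qquad\hat\rho(w)=(1,w)/\omega(w).$$

The maps $\rho$ and $\hat\rho$ are 1-Lipschitz, with universally bounded second derivatives.

The chain has $M$ links. Let $\ell_j$ be the smaller of $\sqrt m$ and the largest power of two dividing $j$. Then $\sum_{j\le M}\ell_j\le CM\log(2m)$. Any $b\ge1$ consecutive indices include one with $\ell_j\ge\min\{b/2,\sqrt m\}$.

Define ramps by $\psi_j(0)=0$ and $\psi_j'(t)=\chi(2|t|-1)\chi(\ell_j+2-t)$. For $y\in\mathbb R^M$, let

$$\varphi_j=\tfrac\pi2\chi(y_j-\ell_j),\qquad\theta_j=\cos\varphi_j\prod_{l<j}\sin\varphi_l.$$

Take keys $k_1,\dots,k_M\in\mathbb R^{d_2}$ whose Gram matrix is within $0.01$ of the identity in operator norm. Define

$$P(y,w)=\frac{\|w\|^2}2-\sum_j\theta_j\langle\rho(w),k_j\rangle-\sum_j\theta_j^2\,\chi\big(8\langle\rho(w),k_j\rangle-1\big)(1+\sin y_j)-C_1\sum_j\psi_j(y_j).$$

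We call the terms of the second sum *gates*.

To bound derivatives, put $\Pi_l=\prod_{l'<l}\sin\varphi_{l'}$. The vector $\bar\theta=(\theta,\Pi_{M+1})$ is a unit vector in spherical coordinates. Thus $\partial\bar\theta/\partial\varphi_l=\Pi_lo_l$, where the $o_l$ are orthonormal and $o_l$ does not depend on earlier angles. Each $\Pi_l$ is the norm of a tail of $\bar\theta$, so it is 1-Lipschitz in $\varphi$.

Along a unit direction in $\varphi$, the first derivative of $\bar\theta$ therefore has norm at most 1. In the second derivative, the diagonal terms contribute at most 1 and the mixed terms at most 2. By Cauchy–Schwarz, the first two sums in $P$ have value, gradient and Hessian bounded by a universal constant. Choose $C_1$ to exceed this constant by 1. Then $P$ is $C$-smooth and $\|\nabla_yP\|\le C\sqrt M$.

**Step 2 (No early stationary point).** Suppose $|y_M|<1/2$, and let $j$ be the first index with $y_j<\ell_j+1$. There are three cases.

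- If $|y_j|\ge1$, the ramp gives $\partial_jP\le-1$.
- If $|y_j|<1$ and $\langle\rho(w),k_j\rangle\ge1/4$, then $\theta=e_j$ and the gate gives $\partial_jP\le-\cos1<-1/2$.
- If $|y_j|<1$ and $\langle\rho(w),k_j\rangle\le1/4$, then $\nabla_wP=w-t\,D\rho(w)k_j$ for some $t\in[1,C]$.

In the third case, a zero of $\nabla_wP$ would make $w$ a positive multiple of $k_j$ with $\|w\|\omega(w)^3\ge0.9$. This gives $\|w\|>1/2$ and $\langle\rho(w),k_j\rangle>0.4$, a contradiction. The expression lies in the plane of $w$ and $k_j$ and grows with $\|w\|$. By compactness, $\|\nabla_wP\|\ge c_0$ for a universal $c_0\in(0,1/4)$.

Take $A=(a_1,\dots,a_M)\in\mathbb R^{d_1\times M}$ with $\|A^\top A-I\|\le\delta$. Put $\epsilon_0=1/(10\sqrt m+20)$ and

$$y(x)=RA^\top\rho(x/R),\qquad H(x,w)=P(y(x),w)+\tfrac{\epsilon_0}2\|x\|^2.$$

If $\|x\|\ge C\sqrt M/\epsilon_0$, the regularizer forces $\|\nabla_xH\|\ge1$. For smaller $x$,

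$$\langle a_j,\nabla_xH\rangle=\partial_jP+\epsilon_0y_j+o(1)$$

uniformly as $R\to\infty$ and $\delta\to0$, and $\epsilon_0y_j\le0.1$.

Fix $R=\sqrt{mq}$ with a large integer $q$. Then fix a small $\delta\le0.01$ with $R\delta<1/2$. The function $H$ is $C$-smooth, satisfies $H(0)-\inf H\le CM\log(2m)$, and

$$|y_M(x)|<\tfrac12\quad\Longrightarrow\quad\|\nabla H(x,w)\|\ge c_0.\tag{8}$$

**Step 3 (Masks and noise).** Sort the workers with $1/m\le N_i(h)<1$ into dyadic classes by $N_i(h)$, and pair them within each class. At most $1+\log_2m$ of them are left over. All other workers stay unpaired. For a pair $g$, let $N_g$ be the sum of its two functions. By (7),

$$N_g(h)\min\{1,N_g(jh)\}\le6(S+j^2)/m.\tag{9}$$

Let $\Phi(x)=\hat\rho(x/R)^{\otimes q}$, a unit vector. Derivatives of $\hat\rho$ are orthogonal to $\hat\rho$, so the product rule gives $\|D\Phi\|\le\sqrt q/R=m^{-1/2}$ and $\|D^2\Phi\|\le Cq/R^2=C/m$.

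Unpaired workers hold $H$. The two members of pair $g$ hold

$$H(x,w)\pm m\big\langle\rho(w/\sqrt m),Z_g\Phi(x)\big\rangle.$$

If $\|Z_g\|\le1.1$, the mask is $C$-smooth and bounded by $1.1m$. The losses average to $H$. The oracle adds $\lambda\xi$ to the $w$-block of the gradient, where $\xi\sim\mathcal N(0,I/d_2)$ and $\lambda^2=c_0^2S/4$.

Fix a deadline $T$. At most $\sum_iT/\tau_i$ jobs are delivered by then. Collect the keys, the matrices $Z_g$ and one noise column per possible delivery into a matrix $Z$, with $Ze_j=k_j$. Draw $A$ and $Z$ independently, with independent centered Gaussian entries of variance $1/d_1$ and $1/d_2$.

**Step 4 (A reference run).** Divide time into *slots* of length $h$. Consider a delivered job inside slot $k$. Its *lag* is $b=k-k'$, where $k'$ is the latest slot in which another delivered job of its pair began. Set $b=\infty$ if there is no such job, and $b=0$ if the worker is unpaired. The job's *price* is

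$$\min\{1,\ \lambda^{-2},\ 20/b^2+6/m\}.$$

Prices are updated until the slot ends and can only increase.

Split the run into *stages* $1,2,\dots$. A stage ends at every slot boundary. It also ends just before any delivery that would raise the total price of the jobs begun in that stage above $1/100$.

In the reference run, a job begun in stage $j\le M$ is answered from a truncated loss: replace $y_j,\dots,y_M$ by zero and delete gate $j$. Once stage $M$ has ended, all answers are zero.

*Register* a job's point $(x,w)$ just before its delivery, or at the end of its starting stage if it is still running then. Register the output at time $T$. Registration makes the left query $\rho(x/R)$ to $A$ and the left query $\rho(w)$ to $Z$. After the registrations at the end of stage $j$, reveal $a_j$ and $k_j$ by right queries.

We have $D\rho(w)=(I-\rho(w)\rho(w)^\top)/\omega(w)$. Hence answering a job begun in stage $j$ needs only one further query, the right query $Z\zeta$ with

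$$\zeta=-\frac{\theta_j}{\omega(w)}e_j\ \pm\ \frac{\sqrt m}{\omega(w/\sqrt m)}\Phi(x)^{[g]}\ +\ \lambda e^{\rm noise}.\tag{10}$$

Here $\theta_j$ is the truncated value, $[g]$ places a vector in the coordinates of $Z_g$, and $e^{\rm noise}$ selects this delivery's noise column. The middle term is absent for an unpaired worker.

The number of queries is bounded independently of $d_1$ and $d_2$. Apply Lemma C.2 to each matrix, conditioning on the other matrix, the durations and the method's random seed. Choose $d_1$ large and then $d_2$ large. With probability at least $3/4$, both conclusions hold and both Gram matrices are within $\delta$ of the identity. Call this event $\mathcal E$.

On $\mathcal E$, every point registered in stage $j$ satisfies

$$|y_l(x)|\le R\delta<\tfrac12\qquad\text{for all }l\ge j.\tag{11}$$

**Step 5 (The current key stays hidden).** We claim that on $\mathcal E$, the span $\mathcal V$ of right queries to $Z$ satisfies $\|P_{\mathcal V}e_j\|\le1/10$ throughout stage $j$. It suffices to find $\Xi$, supported on mask and noise coordinates, with $e_j+\Xi\perp\mathcal V$ and $\|\Xi\|^2\le1/100$.

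Only delivered jobs begun in stage $j$ with $\theta_j\ne0$ have an $e_j$ component in (10). We cancel each such component at a squared-norm cost of at most the job's price. No such price equals 1, because their sum is at most $1/100$.

If the price is $\lambda^{-2}$, put $\theta_j/(\lambda\omega(w))$ on the job's noise coordinate.

Otherwise $b\ge1$, so this is the only such job of its pair. Write $\hat\rho=\hat\rho(x/R)$ for its point. We first find a vector $t$ with $\langle t,\hat\rho\rangle=1$ that is orthogonal to $\hat\rho(x'/R)$ for every other delivered point $x'$ of the pair. If $b=\infty$, take $t=\hat\rho$.

If $b<\infty$, the pair's other delivered jobs began in stages at most $j-b$. Pick $l\in[j-b,j-1]$ with $\ell_l\ge\min\{b/2,\sqrt m\}$. Let $a$ be the component of $a_l$ orthogonal to all $x$-points registered in stages at most $l$. On $\mathcal E$ we have $\|a-a_l\|\le\delta$. Since $\theta_j\neq0$ implies $y_l(x)>\ell_l$,

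$$R\langle(0,a),\hat\rho\rangle\ge\ell_l-R\delta\ge\ell_l/2.$$

A multiple $t$ of $(0,a)$ therefore works, and $\|t\|^2\le5R^2/\ell_l^2$.

Let $\Sigma$ be the symmetrization of $t\otimes\hat\rho^{\otimes(q-1)}$. Its inner product with $\Phi$ is 1 at this job's point and 0 at the pair's other delivered points. Also $\|\Sigma\|^2=1+\|t-\hat\rho\|^2/q$. In block $g$ of $\Xi$, put

$$\pm\frac{\theta_j\,\omega(w/\sqrt m)}{\sqrt m\,\omega(w)}\,\Sigma,$$

with the sign from (10). This cancels the $e_j$ component and affects no other query. Its squared norm is at most $\|\Sigma\|^2/m\le20/b^2+6/m$. The claim follows.

Every point registered in stage $j$ now satisfies

$$|\langle\rho(w),k_j\rangle|\le\|Z\|/10+\delta<1/8.$$

Together with (11), this shows that the true and truncated losses agree near that point. By induction on the deliveries, the true run and the reference run coincide on $\mathcal E$ until stage $M$ ends.

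**Step 6 (Stages end slowly).** We bound the expected sum of the final prices in one slot of the reference run. Every price is at most $C/(S+1)$.

For an unpaired worker, (7) gives $N_i(h)\le(S+1)/m$, unless it is left over from a dyadic class. In that case $N_i(h)\le\sqrt{(S+1)/m}$. The unpaired workers thus contribute at most $C$ in total.

For a pair, let $X$ count its jobs inside the slot. There are three ranges of the lag.

- *Lag zero.* At most $2(X-1)_+$ jobs have this lag. Domination at the first delivery gives $\mathbb E(X-1)_+\le9N_g(h)^2$. Since $N_g(h)<2$, (9) bounds the contribution by $C/m$.
- *Lag in $[J/2,J)$, for a power of two $2\le J\le2\sqrt m$.* There is one job inside the slot and another inside the last $J$ slots. Apply domination at the first delivery of each kind, to cover both orders. The probability is at most $18N_g(h)\min\{1,N_g(Jh)\}$. The price is at most $C/(S+J^2)$, so (9) again gives $C/m$.
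- *Lag at least $\sqrt m$.* There is at most one such job, and its price is at most $26/m$.

The expected total per slot is therefore at most $C\log(2m)$. Each stage that ends because of a delivery accounts for a price above $1/100$, on jobs begun in that stage. Hence the expected number of stages ending by time $T$ is at most $C(T/h+1)\log(2m)$.

Take $M\ge C\log(2m)$ and $T\le cMh/\log(2m)$. By Markov's inequality, stage $M$ has not ended by time $T$ with probability at least $3/4$. Intersect with $\mathcal E$ and apply (8) and (11) to the output. With probability at least $1/2$, the instance is valid and the output has $\|\nabla H\|\ge c_0$. By averaging, the latter holds with probability at least $1/2$ for some fixed valid instance.

**Step 7 (Scaling).** Let $C_2$ bound the smoothness of the losses. Replace each loss $f_i(\cdot)$ by $(L\varsigma^2/C_2)f_i(\cdot/\varsigma)$, where $L\varsigma/C_2=2\sqrt\varepsilon/c_0$, and scale the noise accordingly.

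The losses are now $L$-smooth, the variance is $\sigma^2$, and the masks are bounded by $Cm\varepsilon/L$. With $M=\lfloor cK/\log(2m)\rfloor$, the initial gap is at most $\Delta$. The output satisfies $\mathbb E\|\nabla f(\hat x)\|^2\ge2\varepsilon$. ∎

### C.3 Proof of Theorem 6.1

**The term $T_0$.** In dimension one, consider the two problems $f_i(x)=\frac L2x^2\mp c_ix$ with $\frac1n\sum c_i=2\sqrt\varepsilon$ and $\mathcal N(0,\sigma^2)$ gradient noise. Both have gap $2\varepsilon/L\le\Delta$. If the two transcripts are within total variation $1/2$, one problem has $\mathbb E|f'(\hat x)|^2\ge2\varepsilon$.

By Lemma C.1, worker $i$ makes at most $3T/\mu_i$ deliveries in expectation by time $T$. Taking a single nonzero $c_i$ gives $T\ge\max_i\mu_i/6$.

If $\sigma>0$, take $c_i\propto\mu_i$. The Kullback–Leibler divergence between the transcripts is at most

$$\sum_i\frac{3T}{\mu_i}\cdot\frac{2c_i^2}{\sigma^2}=\frac{24Tn^2}{S\sum_i\mu_i}.$$

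Pinsker's inequality gives $T\ge cSn^{-2}\sum_i\mu_i$. Thus $T\ge cT_0$.

**Selecting a group of workers.** Put $B=2\sum_{k\le n}1/k$ and $u=u^*/(2B^2)$. Let $\phi_i$ be the infimum of $\alpha_i+v_i/n$ over worker $i$'s choices at pace $u$. By Lemma A.1(a), $\sum_i\phi_i\ge Bn$. Hence, for some $m$, at least $m$ workers have $\phi_i\ge2n/m$. Fix $m$ of them, and put $\kappa=n/m$ and $h=\kappa u$.

For these workers, every choice with $\alpha_i=\kappa$ and $\beta_i=j\kappa$ has $v_i\ge n\kappa$. Optimizing over the timeouts gives, for the functions of Lemma C.1,

$$N_i(h)\min\{1,N_i(jh)\}\le\frac{S/\kappa^2+j^2}m\qquad(j\ge1).\tag{12}$$

Give all other workers the zero loss. Solving (1) then solves the $m$-worker problem with accuracy $\kappa^2\varepsilon$ and gap $\kappa\Delta$. Its parameters are $K/\kappa$ and $S/\kappa^2$.

If $K/\kappa\ge C\log^2(2m)$, Proposition C.3 gives $T\ge cKu/\Lambda^2\ge cKu^*/\Lambda^4$.

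Otherwise $Ku/\Lambda^2\le Ch$, and it suffices to show $h\le T_0$. This is clear if $h\le\max_i\mu_i$. If not, then $N_i(h)=h/\mu_i\ge1$, and (12) with $j=1$ gives $h\le\mu_i(S/\kappa^2+1)/m$. Averaging over the group yields $h\le T_0$.

Finally, if $K\ge Cn$, then $K/\kappa\ge Cm$ and the proposition applies. Its instance has $\Delta^{\inf}\le\frac mn\cdot Cm\kappa^2\varepsilon/L=Cn\varepsilon/L\le\Delta$. ∎

## D Proof of Theorem 7.1

**(a)** Take a plan with pace $u\le2u^*$. Put $\phi_i=\alpha_i+v_i/n$, so that $\phi_i\ge1$ and $\sum\phi_i\le3n$. Let $\vartheta=n^{1/5}$. We build one-timeout choices at pace $\vartheta u$, marked by bars.

If $\beta\le\vartheta\phi$, keep only $s'$ and take $\bar\alpha=\bar\beta=\max\{1,\beta/\vartheta\}\le\phi$. Then $\bar v\le v\le n\phi$.

If $\beta>\vartheta\phi$, keep only $s$ and take $\bar\alpha=\phi$ and $\bar\beta=\sqrt{S+\phi^2}$. Let $X=S+\beta^2$. Then

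$$X\ge\max\{\bar\beta^2,\vartheta^2\phi^2\},\qquad\bar\nu\ge\vartheta\nu\ge\frac{\vartheta X}{n\phi},\qquad\bar\nu'=\frac{\bar\nu\bar\beta}\phi.$$

Since $X^2\ge\bar\beta(\vartheta\phi)^3$,

$$\bar v\le\max\Big\{\frac{2\bar\beta^2}{\bar\nu},\frac{2\bar\beta\phi}{\bar\nu^2}\Big\}\le\max\Big\{2n\phi,\frac{2n^2\bar\beta\phi^3}{\vartheta^2X^2}\Big\}\le\max\Big\{2n\phi,\frac{2n^2}{\vartheta^5}\Big\}=2n\phi.$$

If $S=0$, then $\bar\beta=\phi$ and $X^2\ge(\vartheta\phi)^4$. The last fraction becomes $2n^2/\vartheta^6$, so $\vartheta=n^{1/6}$ suffices.

Lemma A.1(a) now gives a plan with pace $36\vartheta u$ and $s_i=s_i'$. Apply the second part of Theorem 5.5.

**(b)** The plan in Section 4 shows $u^*\le n^{-1/5}$. Fix a one-timeout method and put $h=1/2$. We check (7) with $m=n$ for each worker.

If $s_i<1$, slow jobs never complete, so we may treat their duration as infinite. By Lemma C.1, the worker is dominated by $N_i(T)=T/(n\tau)=2Tn^{-2/5}$. Then

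$$N_i(h)N_i(jh)=jn^{1/5}/n\le(S+j^2)/n.$$

If $s_i\ge1$, no job is aborted. The jobs inside an interval of length below 1 form a run of consecutive fast jobs. The conditional expected number remaining is at most $\sum_{k\ge1}n^{-k}\le2/n$. So we may take $N_i(T)=1/n$ for $T<1$ and $N_i(T)=\infty$ otherwise, and (7) holds.

Proposition C.3 gives the bound $\Omega(K/\Lambda^2)$.

For $\sigma=0$ and $\tau=n^{-1/2}$, take $u=n^{-1/6}$, $\alpha_i=1$, $\beta_i=n^{1/6}$, $s_i=\tau$ and $s_i'=1$. Then $v_i=n$, so $u^*\le n^{-1/6}$. In a one-timeout method, a worker with timeout below 1 has $N_i(h)N_i(jh)=j/(4n)\le j^2/n$. The other case is unchanged, and Proposition C.3 applies again. ∎
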